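# Least favourable dependence in optimal reinsurance with multivariate risks

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer with $n$ lines of business, known marginals and unknown dependence buys the reinsurance that minimizes its worst-case Value-at-Risk (VaR) at level $1-p$. We ask whether this robust strategy is also optimal under some fixed dependence structure, that is, whether min-max equals max-min. Suppose that there is no budget constraint and that premiums are monotone with marginal loading at most $\theta$, and put $q=(1+\theta)p$. If $n\ge3$ and $n+4+8/(n-2)\le 2/q$, the answer is positive, also for Range-Value-at-Risk. One explicit copula, depending only on $n$ and $p$, then forms a saddle point with the robust strategy for all marginals with finite mean. For identically distributed exponential risks, the expected premium principle and $q\le1$, the answer is negative as soon as $n>2/q$. For small $q$ and any $n$, knowing the dependence may be worth no more than raising $p$ to $p(1+q/2+O(q^2))$, and the coefficient $1/2$ is best possible. For Pareto tails that are not too close to exponential, expected premium principles and small $q$, a saddle point exists for every $n$.

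**Keywords:** Optimal reinsurance; Dependence uncertainty; Saddle point; Least favourable copula; Value-at-Risk; Range-Value-at-Risk.

## 1 Introduction

Reinsurance is usually bought line by line, whereas capital is held against the total loss. The best strategy therefore depends on the dependence between the lines, which is hard to estimate. Cheung *et al.* (2014) proposed to fix the marginals and to minimize a law-invariant convex risk measure in the worst case. Fadina *et al.* (2025) solved this problem for VaR with two risks, and for VaR and Range-Value-at-Risk (RVaR) with more risks under restrictions on the tails or on the ceded loss functions. They used the convolution bounds of Blanchet *et al.* (2023), which have been extended by Liu *et al.* (2025). A Pareto-optimal version is studied in Boonen *et al.* (2025).

In the min-max problem, the dependence is chosen after the contracts and may be tailored to them. A real dependence structure does not react in this way. It is thus natural to ask whether the robust strategy is optimal in any single model. If it is, the robust capital requirement cannot be called excessive, since an insurer who knew that model would need the same amount. If it is not, learning the dependence is certain to lower the requirement.

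In the known cases the question is easy, because one dependence structure is worst for all contracts. It is comonotonicity for convex risk measures, and countermonotonicity of the tails for VaR with two risks (Makarov, 1981; Rüschendorf, 1982). With three or more risks, the worst case changes with the retained marginals. Moreover, the objective is not quasi-convex in the contracts, so the usual minimax theorems do not apply. De Vecchi *et al.* (2026) show that partial information can leave the worst case of a fixed portfolio unchanged, but there the dependence in the tail can still be adapted to the portfolio. The closest ideas known to us come from other fields. Carroll (2017) constructs a joint distribution with given marginals under which a robust screening mechanism is optimal, and Agrawal *et al.* (2012) compare independence with the worst case for expected costs. We are not aware of a saddle point result for VaR-based reinsurance with more than two lines.

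In this paper, we show that the answer is governed by the product $nq$, where $q=(1+\theta)p$ combines the tail probability $p$ with a bound $\theta$ on the marginal loading. Suppose that there is no budget constraint and $q\le2/15$. Then a saddle point exists for all marginals when $3\le n\le 2/q-5$, and it fails to exist for exponential risks when $n>2/q$. The least favourable copula is simple. A common shock hits all lines, two lines chosen at random are countermonotonic in their tails, and the others are independent. This copula need not be a worst case for a given contract, but it is one for the optimal contract. For small $q$ we also bound the gap uniformly in $n$, with a sharp leading term, and we show that Pareto tails can remove it.

Section 2 describes the model. Section 3 gives the saddle point, and Section 4 treats exponential risks. Section 5 concerns arbitrarily many lines, and Section 6 contains examples. Section 7 concludes, and the proofs are in the Appendix.

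## 2 Model description and notation

Let $X_1,\dots,X_n\ge0$ have fixed distributions with finite means, and let

$$Q_i(u)=\mathrm{VaR}_{1-u}(X_i)=\inf\{x\ge0:\mathbb P(X_i>x)\le u\}.$$

We write $X_i=Q_i(U_i)$ with $U_i$ uniform on $(0,1)$, so small values of $U_i$ are large losses. A dependence structure $C$ is the law of $(U_1,\dots,U_n)$.

A ceded loss function $f_i$ is increasing and 1-Lipschitz with $f_i(0)=0$. The retained loss function is $R_{f_i}(x)=x-f_i(x)$. The limited stop-loss function is $l_{a,b}(x)=(x-a)_+-(x-b)_+$. Line $i$ is priced by a law-invariant principle $\pi_i$, and $\Pi(\mathbf f)=\sum_i\pi_i(f_i(X_i))$. The feasible set $\mathcal D^n(P)$, assumed non-empty, consists of all $\mathbf f=(f_1,\dots,f_n)$ with $\Pi(\mathbf f)\le P$. We allow $P=\infty$.

Fix $p\in(0,1)$. The risk measure $\rho$ is $\mathrm{VaR}_{1-p}$, except in Section 3, where it may also be

$$R_{\beta,p-\beta}(X)=\frac1{p-\beta}\int_\beta^p\mathrm{VaR}_{1-u}(X)\,du,\qquad 0\le\beta<p.$$

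With $\rho^C$ denoting evaluation under $C$, put

$$J_p(\mathbf f,C)=\rho^C\Big(\sum_{i=1}^nR_{f_i}(X_i)\Big)+\Pi(\mathbf f),$$

$$\overline V_p=\inf_{\mathbf f\in\mathcal D^n(P)}\sup_CJ_p(\mathbf f,C),\qquad \underline V_p=\sup_C\inf_{\mathbf f\in\mathcal D^n(P)}J_p(\mathbf f,C).$$

The value $\overline V_p$ is the one studied by Fadina *et al.* (2025), and a strategy attaining it is called robust optimal. Clearly $\underline V_p\le\overline V_p$. We call $C^*$ *least favourable* if $\inf_{\mathbf f}J_p(\mathbf f,C^*)=\overline V_p$. In that case $\underline V_p=\overline V_p$, and every robust optimal $\mathbf f^*$ forms a saddle point with $C^*$:

$$J_p(\mathbf f^*,C)\le J_p(\mathbf f^*,C^*)\le J_p(\mathbf f,C^*)\quad\text{for all }C\text{ and all feasible }\mathbf f.$$

Most results use the following condition, for some $\theta\ge0$.

**(L)** For every $i$ and all integrable $0\le Y\le Y'$, $\;0\le\pi_i(Y')-\pi_i(Y)\le(1+\theta)\,\mathbb E(Y'-Y)$.

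It holds for expected premium principles $\pi_i=(1+\theta_i)\mathbb E$ with $0\le\theta_i\le\theta$, and for Wang's principle with a concave distortion whose slope at zero is at most $1+\theta$. Throughout,

$$q=(1+\theta)p,\qquad \kappa(\varepsilon)=\frac{1+\varepsilon}{\varepsilon(1-\varepsilon)},\quad 0<\varepsilon<1.$$

We use three *shock models*. Each has an event $B$ of probability $M\in(p,1)$. Outside $B$, $U_1=\dots=U_n$ is uniform on $(M,1)$. On $B$, a random set $L$ of leading lines is drawn together with their values $U_i$. Given these, the other $U_j$ are independent and uniform on $(t_j,M)$.

- $C_0(M)$: $L=\emptyset$ and $t_j=0$.
- $C_1(M,\mathbf w)$: $t_j=w_jM$, where $w_j>0$ and $\sum_jw_j=1$. With probability $w_i$, $L=\{i\}$ and $U_i$ is uniform on $(0,t_i)$.
- $C_2$, for $n\ge3$: $M=np/2$ and $t_j=p$. The set $L=\{i,j\}$ is a uniformly chosen pair, $U_i$ is uniform on $(0,p)$, and $U_j=p-U_i$.

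In each model every $U_i$ is uniform on $(0,M)$ given $B$, so the marginals are correct.

## 3 Saddle points under VaR and Range-Value-at-Risk

**Theorem 1.** *Let $n\ge3$, let $\rho$ be $\mathrm{VaR}_{1-p}$ or $R_{\beta,p-\beta}$, and let $\kappa=\kappa(2/n)$. Suppose that $\kappa q\le1$, or equivalently*

$$n+4+\frac8{n-2}\le\frac2q,\tag{1}$$

*and that one of the following holds.*

*(A) Condition (L) holds and $P=\infty$.*

*(B) $\pi_i=(1+\theta_i)\mathbb E$ with $0\le\theta_i\le\theta$, and $P\ge\sum_i\pi_i((X_i-d_i)_+)$, where $d_i=\inf\{x\ge0:(1+\theta_i)\mathbb P(X_i>x)\le\kappa q\}$.*

*Then a robust optimal strategy exists and $C_2$ is least favourable.*

The copula $C_2$ does not depend on the marginals, the premium principles or $\beta$. No continuity or shape condition is placed on the marginals. In case (B) the budget may bind. With a common loading, it only has to pay for stop-loss cover above the $(1-\kappa p)$-quantiles.

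Two features of $C_2$ drive the result. Since $U_i+U_j\ge p$ for all $i\neq j$, the extreme losses of different lines are mutually exclusive in the sense of Dhaene and Denuit (1999). The insurer thus cannot gain from an overlap between the tails that it leaves uncovered. On the other hand, moderate losses occur together so often that retaining them costs at least as much in capital as it saves in premium.

## 4 Failure of the minimax equality for exponential risks

Exponential risks are the running example of Fadina *et al.* (2025). They show that (1) is close to necessary.

**Theorem 2.** *Let all $X_i$ be exponential with mean 1, $\pi_i=(1+\theta)\mathbb E$, $P=\infty$ and $q\le1$.*

*(i) For every $n$, $\;\overline V_p=n(1+\log(1+\theta))-q$.*

*(ii) If $z=nq/2>1$, then $\;\overline V_p-\underline V_p\ge n^{-2}\min\{q,\ z-1-\log z\}>0$.*

*(iii) If $q<1$, then $\;\liminf_{n\to\infty}(\overline V_p-\underline V_p)\ge-\log(1-q)-q$.*

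If $q\le2/15$, then (1) holds for $3\le n\le2/q-5$. Theorems 1 and 2 therefore leave at most five values of $n\ge3$ for which we do not know whether a saddle point exists for all marginals.

The proof of (ii) also explains the shock probability $np/2$. For $n\ge3$ exponential risks, every least favourable structure must make the events $\{U_i<p/2\}$ disjoint. The classical worst-case structures, which gather all the tails on one event of probability $p$, cannot do this.

## 5 Portfolios with arbitrarily many lines

Beyond the threshold, we measure the gap by the change in $p$ that absorbs it. For $q\le3-2\sqrt2$, let $\varepsilon=\varepsilon(q)$ be the smallest root of $\kappa(\varepsilon)q=1$. Then $\varepsilon=q+O(q^2)$ as $q\to0$.

**Theorem 3.** *Assume (L), $P=\infty$ and $q\le3-2\sqrt2$, and let $p'=-p\log(1-\varepsilon)/\varepsilon$. For every $n$ and all marginals,*

$$\overline V_{p'}\le\inf_{\mathbf f}J_p\big(\mathbf f,C_0(p/\varepsilon)\big)\le\underline V_p\le\overline V_p.$$

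*If $p''<-p\log(1-q)/q$, then $\overline V_{p''}\le\underline V_p$ fails for the risks of Theorem 2 and all large $n$. Both $p'$ and this lower limit equal $p(1+q/2+O(q^2))$.*

Under $C_0$ the $U_i$ are increasing functions of independent random variables, so they are associated. Theorem 3 thus bears on a question raised in the conclusion of Fadina *et al.* (2025). If the insurer knows that the risks are associated, or positively orthant dependent, the min-max value still lies between $\overline V_{p'}$ and $\overline V_p$.

For heavy tails, the gap can vanish in every dimension.

**Theorem 4.** *Let $n\ge2$, $\pi_i=(1+\theta_i)\mathbb E$ with $0\le\theta_i\le\theta$, $P=\infty$ and $q\le3-2\sqrt2$. Suppose that $Q_i(u)=c_i+\sigma_iu^{-\xi_i}$ for $0<u\le p$, where $\sigma_i>0$, $0<\xi_i<1$ and $\varepsilon^{\xi_i}\le1-\varepsilon$. Then $C_1(p/\varepsilon,\mathbf w)$ is least favourable for an explicit $\mathbf w$, and a saddle point exists.*

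A weaker bound survives without any assumption on premiums or budget.

**Proposition 1.** *Consider arbitrary law-invariant premium principles and any budget.*

*(i) If $n=2$ and $Q_1,Q_2$ are continuous on $(0,1)$, then $\underline V_p=\overline V_p$.*

*(ii) If $p<1/4$, then $\overline V_{4p}\le\underline V_p$ for every $n$ and all marginals. The constant 4 cannot be replaced by one below $e/(e-1)$.*

Part (i) is the consequence of the Makarov–Rüschendorf coupling mentioned in the Introduction, and is included for comparison.

## 6 Examples

Table 1 evaluates the results without a budget constraint. The first row uses the confidence level and the larger loading from Example 2 of Fadina *et al.* (2025). The last row uses the Solvency II level.

| $1-p$ | $\theta$ | Saddle point, all marginals | Gap, exponential risks | $1-p'$ | Saddle point for every $n$, Pareto tails |
|---|---|---|---|---|---|
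| 95% | 0.8 | $3\le n\le17$ | $n\ge23$ | 94.694% | $1<1/\xi_i\le18$ |
| 99% | 0.5 | $3\le n\le129$ | $n\ge134$ | 98.992% | $1<1/\xi_i\le267$ |
| 99.5% | 0.25 | $3\le n\le315$ | $n\ge321$ | 99.498% | $1<1/\xi_i\le797$ |

Table 1: Ranges given by Theorems 1–4.

## 7 Conclusion

With moderate loadings and a sufficient budget, the robust strategy is the ordinary optimum of one explicit model, up to about $2/q$ lines. Beyond that point, dependence information can have a guaranteed value, but for small $q$ and no budget constraint this value is of second order in $p$. We have not determined the exact threshold in $n$, the best constant in Proposition 1, or whether the threshold is also sharp for RVaR.

## 8 Appendix

### 8.1 Proofs in Section 3

The first lemma adapts the stopping argument of Hoffmann-Jørgensen (1974). We write $\mathbb P_B$ and $\mathbb E_B$ for conditioning on $B$.

**Lemma 1.** *Consider a shock model and put $\varepsilon=p/M$. Let $Z_i\ge0$ be a decreasing function of $U_i$ that vanishes for $U_i\ge M$, and let $v=\mathrm{VaR}_{1-p}(\sum_iZ_i)$. Then $\sum_i\mathbb E(Z_i\wedge v)\le\kappa(\varepsilon)pv$.*

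*Proof.* Let $Y_i=Z_i\wedge v$, $Y=\sum_iY_i$ and $\delta=\mathbb P_B(Y>v)$. Then $\delta\le\varepsilon$.

On $B$, first reveal $L$ and the leading lines, and then reveal the other lines one at a time. Stop when the sum of the revealed $Y_i$ first exceeds $v$. This happens exactly on $\{Y>v\}$. At that moment the revealed sum is at most $2v$, because $|L|\le2$ and $Y_i\le v$.

Given the revealed information, each remaining $U_j$ is uniform on $(t_j,M)$. Since $Y_j$ is decreasing in $U_j$, its conditional mean is at most $\mathbb E_BY_j$. Hence

$$\mathbb E_BY\le(1-\delta)v+\delta(2v+\mathbb E_BY),$$

so $\mathbb E_BY\le v(1+\varepsilon)/(1-\varepsilon)$. Multiplying by $M=p/\varepsilon$ gives the claim. $\square$

**Lemma 2.** *Let $C$ be a shock model with $\kappa q\le1$, where $\kappa=\kappa(p/M)$. Let $\rho$ be as in Theorem 1, and assume (A) or (B) with this $\kappa$. For each $\mathbf f\in\mathcal D^n(P)$ there are $a_i\ge0$ and increasing 1-Lipschitz functions $\tau_i$ vanishing on $[0,a_i]$ with the following properties. The functions $g_i(x)=(x-a_i)_+-\tau_i(x)$ form a strategy $\mathbf g\in\mathcal D^n(P)$. With $A=\sum_ia_i$, $T_i=\tau_i(X_i)$ and $\gamma_i=\mathbb P(T_i>0)$,*

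$$\mathbb P^C\Big(\bigcup_i\{U_i<\gamma_i\}\Big)\le p,\tag{2}$$

$$J_p(\mathbf f,C)\ge A+\rho^C\big(\max_iT_i\big)+\Pi(\mathbf g).\tag{3}$$

*In case (A), also $a_i\le Q_i(M)$.*

*Proof.* Put

$$a_i=R_{f_i}(Q_i(M)),\qquad Z_i=(R_{f_i}(X_i)-a_i)_+,\qquad W=\sum_iZ_i,\qquad v=\mathrm{VaR}_{1-p}(W).$$

On $B$ the retained total equals $A+W$. Outside $B$ it is at most $A$, and $W=0$. Since $\mathbb P(B)>p$,

$$\mathrm{VaR}_{1-u}\Big(\sum_iR_{f_i}(X_i)\Big)=A+\mathrm{VaR}_{1-u}(W),\qquad0<u\le p.\tag{4}$$

Let $\tau_i(x)=(R_{f_i}(x)-a_i-v)_+$. This function vanishes on $[0,a_i+v]$, so $g_i$ is a ceded loss function. The variable $T_i=(Z_i-v)_+$ is decreasing in $U_i$. Hence, up to null sets, $\{U_i<\gamma_i\}=\{T_i>0\}\subset\{W>v\}$, which gives (2).

For $u\le p$ we have

$$\mathrm{VaR}_{1-u}(W)=v+\mathrm{VaR}_{1-u}((W-v)_+)\ge v+\mathrm{VaR}_{1-u}(\max_iT_i).$$

Together with (4), this yields

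$$J_p(\mathbf f,C)\ge A+v+\rho^C(\max_iT_i)+\Pi(\mathbf f).\tag{5}$$

Since $(X_i-a_i)_+\le f_i(X_i)+Z_i$, we have $g_i(X_i)\le f_i(X_i)+Z_i\wedge v$. By (L) and Lemma 1,

$$\Pi(\mathbf g)\le\Pi(\mathbf f)+\kappa qv.\tag{6}$$

As $\kappa q\le1$, (5) and (6) prove (3) in case (A).

In case (B), keep $\tau_i$ and raise each $a_i$ by some $\delta_i\in[0,(d_i-a_i)_+]$, with

$$\delta=\sum_i\delta_i=\min\Big\{v,\ \sum_i(d_i-a_i)_+\Big\}.$$

As $\delta_i\le v$, $\tau_i$ still vanishes up to the new $a_i$. Below $d_i$ we have $(1+\theta_i)\mathbb P(X_i>x)>\kappa q$, so the new strategy satisfies $\Pi(\mathbf g)\le\Pi(\mathbf f)+\kappa q(v-\delta)$. Thus $\delta+\Pi(\mathbf g)\le v+\Pi(\mathbf f)$, and (5) gives (3) with the new $A$.

It remains to check the budget. If $\delta=v$, then $\Pi(\mathbf g)\le\Pi(\mathbf f)\le P$. Otherwise every new $a_i$ is at least $d_i$, and $\Pi(\mathbf g)\le\sum_i\pi_i((X_i-d_i)_+)\le P$. $\square$

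Since $R_{g_i}(X_i)\le a_i+T_i$, the strategy of Lemma 2 satisfies, for every $C'$ and every $s\in(0,1)$,

$$J_s(\mathbf g,C')\le A+\rho^{C'}\Big(\sum_iT_i\Big)+\Pi(\mathbf g),\tag{7}$$

where $\rho$ is taken at tail probability $s$.

**Proof of Theorem 1.** Condition (1) gives $M=np/2<\kappa p\le1$, so $C_2$ is well defined. Fix a feasible $\mathbf f$ and apply Lemma 2. By (2), each $\gamma_i\le p$.

Suppose that $\gamma_i+\gamma_j>p$ for some $i\ne j$. Both $U_i$ and $U_j$ can be below $p$ only on $B\cap\{L=\{i,j\}\}$, which has probability $p/(n-1)$. Hence

$$\mathbb P(U_i<\gamma_i\text{ or }U_j<\gamma_j)=\gamma_i+\gamma_j-\frac{\gamma_i+\gamma_j-p}{n-1}>p,$$

contradicting (2). So $\gamma_i+\gamma_j\le p$ for all $i\ne j$. Since $U_i+U_j\ge p$ under $C_2$, the events $\{T_i>0\}$ are disjoint. Therefore $\sum_i\gamma_i\le p$, and $T:=\sum_iT_i$ equals $\max_iT_i$ under $C_2$.

Under any $C'$ we have $\mathbb P(T>0)\le p$. Thus $\mathrm{VaR}_{1-p}(T)=0$ and, by the formula of Rockafellar and Uryasev (2002),

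$$(p-\beta)R_{\beta,p-\beta}(T)=\mathbb ET-\int_0^\beta\mathrm{VaR}_{1-u}(T)\,du=\mathbb ET-\inf_{t\ge0}\{\beta t+\mathbb E(T-t)_+\}.$$

For $t\ge0$ we have $(T-t)_+\ge\sum_i(T_i-t)_+$, with equality under $C_2$. For both risk measures it follows that $\rho^{C'}(T)\le\rho^{C_2}(\max_iT_i)$. By (3) and (7),

$$\overline V_p\le\sup_{C'}J_p(\mathbf g,C')\le J_p(\mathbf f,C_2).$$

As $\mathbf f$ is arbitrary, $C_2$ is least favourable.

For existence, note that the ceded loss functions form a compact set under locally uniform convergence. This convergence implies $L^1$ convergence of the ceded losses. By (L), $\Pi$ is continuous, so $\mathcal D^n(P)$ is compact. The left quantile is lower semicontinuous in $L^1$, and RVaR is continuous. Hence $\sup_CJ_p(\cdot,C)$ is lower semicontinuous and attains its minimum. $\square$

### 8.2 Proofs in Section 4

Let $\mathcal H$ be the set of laws of $\psi(E)$, where $E$ is standard exponential and $\psi:[0,\infty)\to\mathbb R$ is increasing and 1-Lipschitz.

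**Lemma 3.** *Any $n$ laws in $\mathcal H$ have a coupling $(Z_1,\dots,Z_n)$ with $\sum_iZ_i\ge\sum_i\mathbb EZ_i-1$ almost surely.*

*Proof.* We have $\psi(E)\ge\psi(0)\ge\mathbb E\psi(E)-1$. By induction, it therefore suffices to show that the countermonotonic sum of two laws in $\mathcal H$ lies in $\mathcal H$. This sum is $w(U)$, with $U$ uniform and

$$w(u)=\psi_1(-\log u)+\psi_2(-\log(1-u)).$$

Let $S(y)=\mathbb P(w(U)>y)$, and fix $y>\inf w$ and $h>0$. Each component $(l,r)$ of the open set $\{w>y\}$ has $r<1$ or $l>0$.

If $r<1$, then $w(r)=y$, and $w(u)\le y+\log(r/u)$ for $u<r$. So the part of $(l,r)$ on which $w>y+h$ has length at most $(re^{-h}-l)_+\le e^{-h}(r-l)$. The case $l>0$ is symmetric.

Summing over components gives $S(y+h)\le e^{-h}S(y)$. Consequently $\psi(x)=\inf\{y:S(y)\le e^{-x}\}$, $x>0$, is increasing and 1-Lipschitz, and $w(U)$ has the law of $\psi(E)$. $\square$

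**Proof of Theorem 2.** Put $m=1/(1+\theta)\ge p$ and $d=-\log m$. For $\gamma_i\in[0,m]$, the contract $l_{d,-\log\gamma_i}$ costs $1-\gamma_i/m$. Its retained loss is at most $d$ unless $U_i<\gamma_i$. Hence

$$\mathbb P^C\Big(\bigcup_i\{U_i<\gamma_i\}\Big)\le p\quad\Longrightarrow\quad\inf_{\mathbf f}J_p(\mathbf f,C)\le n(d+1)-\frac1m\sum_i\gamma_i.\tag{8}$$

(i) The strategy with $\boldsymbol\gamma=(p,0,\dots,0)$ works for every $C$, so $\overline V_p\le n(d+1)-q$.

Conversely, fix $\mathbf f$ and $s\in(p,1)$, and let $a_i=R_{f_i}(-\log s)$. Given $U_i<s$, the variable $Z_i=R_{f_i}(X_i)-a_i$ is non-negative and has a law in $\mathcal H$. Place all the events $\{U_i<s\}$ on one event of probability $s$, and use Lemma 3 there. Since $\sum_iZ_i\ge q\sum_iZ_i$ on this event, the resulting VaR is at least

$$\sum_ia_i+\frac qs\sum_i\mathbb E(R_{f_i}(X_i)-a_i)_+-q.$$

Let $s\downarrow p$, add the premiums, and use $(R_{f_i}(X_i)-a_i)_++f_i(X_i)\ge(X_i-a_i)_+$. This gives

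$$\sup_CJ_p(\mathbf f,C)\ge\sum_i\big(a_i+e^{-a_i}/m\big)-q\ge n(d+1)-q.$$

(ii) Note that $z>1$ forces $n\ge3$. Fix $C$, and put

$$\Delta=\overline V_p-\inf_{\mathbf f}J_p(\mathbf f,C),\qquad o_{ij}=\mathbb P^C(U_i<p/2,\ U_j<p/2).$$

Apply (8) with $\gamma_i=\gamma_j=p/2$, with $\gamma_k=o_{ij}$ for a third index $k$, and with all other entries zero. This gives $o_{ij}\le m\Delta$. Thus $o=\sum_{i<j}o_{ij}\le\binom n2m\Delta$. If $o>p$, then $\Delta\ge q/n^2$ and we are done.

Otherwise, let $c=\log(2/p)$ and $b=\log(n/(p-o))\in(0,\infty]$. Then $d\le c\le c+\log z=\log(n/m)\le b$. Let every line retain

$$x\wedge d+l_{c,\,c+\log z}(x)+(x-b)_+.$$

The retained total is at most $nd+\log z$, unless two lines exceed $c$ or one line exceeds $b$. These exceptions have total probability at most $o+(p-o)=p$. The total premium is $n-(z-1)-(p-o)/m$. Hence

$$\Delta\ge z-1-\log z-\frac om\ge z-1-\log z-\binom n2\Delta,$$

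and (ii) follows.

(iii) Fix $0<\Gamma<-m\log(1-q)$, so that $m(1-e^{-\Gamma/m})<p$. Choose an integer $k$ so large that $\gamma=\Gamma/k<m$ and $m\varphi(\gamma/m)<p$, where $\varphi(x)=1-(1-x)^k$.

Fix $C$. Give every line the deductible $d$. For the lines in a set $I$ of size $k$, end the cover at $b=-\log\gamma$. The premium is $n-\Gamma/m$, and the retained total is

$$nd-D+\sum_{i\in I}(X_i-b)_+,\qquad D=\sum_{j=1}^n(d-X_j)_+.$$

Let $G=\{D\le\sqrt n\}$. By Markov's inequality, the retained total exceeds $nd$ with probability at most

$$\mathbb P\Big(G\cap\bigcup_{i\in I}\{U_i<\gamma\}\Big)+\frac\Gamma{\sqrt n}.\tag{9}$$

Let $\eta=n^{-1/4}$. On $G$, at least $n(1-\eta)$ lines satisfy $X_j\ge d-\eta$. Taking expectations gives $\mathbb P(G)\le m_n:=me^\eta/(1-\eta)$, and $m_n\to m$.

Let $N$ be the fraction of lines with $U_j<\gamma$, so that $\mathbb EN=\gamma$. Form $I$ from $k$ independent uniform draws of an index. The first term of (9) then has average $\mathbb E[\mathbb 1_G\varphi(N)]$. The concave function $\varphi$ lies below its tangent at $\gamma/m_n$, whose slope and intercept are non-negative. Therefore

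$$\mathbb E[\mathbb 1_G\varphi(N)]\le m_n\varphi(\gamma/m_n).$$

The draws are distinct with probability at least $1-k^2/n$. So for some $I$ of size $k$, (9) is at most

$$\frac{m_n\varphi(\gamma/m_n)}{1-k^2/n}+\frac\Gamma{\sqrt n}.$$

This is below $p$ for large $n$, uniformly in $C$. Hence

$$\underline V_p\le n(d+1)-\Gamma/m\quad\text{for all large }n.\tag{10}$$

Combining (10) with (i) and letting $\Gamma\uparrow-m\log(1-q)$ proves (iii). $\square$

### 8.3 Proofs in Section 5

**Proof of Theorem 3.** Let $M=p/\varepsilon$, so that $p<M<\kappa(\varepsilon)p\le1$. Apply Lemma 2 to $C_0(M)$ and any $\mathbf f$. Here (2) reads $\prod_i(1-\gamma_i/M)\ge1-\varepsilon$, which implies

$$\sum_i\gamma_i\le-M\log(1-\varepsilon)=p'.$$

Thus $\mathrm{VaR}_{1-p'}(\sum_iT_i)=0$ under every $C'$. By (7) and (3),

$$\overline V_{p'}\le A+\Pi(\mathbf g)\le J_p(\mathbf f,C_0(M)).$$

For the second claim, take the risks of Theorem 2 and $p''<\Gamma<-m\log(1-q)$. As $q\le1-1/e$, we have $p''<m$. Theorem 2(i) gives $\overline V_{p''}=n(d+1)-p''/m$, which exceeds $\underline V_p$ for large $n$ by (10). $\square$

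**Proof of Theorem 4.** For $u\ge0$ let

$$G_i(u)=(1+\theta_i)\sigma_i\frac{\xi_i}{1-\xi_i}u^{1-\xi_i}.$$

For $u\le p$ this equals $\pi_i((X_i-Q_i(u))_+)$. Let $\boldsymbol\gamma^*$ maximize $\sum_iG_i(\gamma_i)$ subject to $\gamma_i\ge0$ and $\sum_i\gamma_i=p$. Then all $\gamma_i^*>0$, and $G_i'(\gamma_i^*)=\lambda$ for a common $\lambda>0$. Take $M=p/\varepsilon$ and $w_i=\gamma_i^*/p$, so that $t_i=\gamma_i^*/\varepsilon$.

Apply Lemma 2 to $C_1=C_1(M,\mathbf w)$ and any $\mathbf f$. Put

$$x=\frac1M\sum_i(\gamma_i\wedge t_i),\qquad y=\frac1M\sum_i(\gamma_i-t_i)_+.$$

Conditioning on the leading line, (2) gives

$$1-\varepsilon\le\mathbb P_B(U_i\ge\gamma_i\text{ for all }i)=(1-x)\prod_j\Big(1-\frac{(\gamma_j-t_j)_+}{M-t_j}\Big)\le(1-x)e^{-y}.$$

Hence $x+(1-\varepsilon)y\le\varepsilon$. Each $G_i$ is concave and $G_i'(t_i)=\lambda\varepsilon^{\xi_i}\le\lambda(1-\varepsilon)$, so

$$G_i(\gamma_i)\le G_i(\gamma_i^*)+\lambda(\gamma_i\wedge t_i-\gamma_i^*)+\lambda(1-\varepsilon)(\gamma_i-t_i)_+.$$

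Summing over $i$ gives $\sum_iG_i(\gamma_i)\le\sum_iG_i(\gamma_i^*)$.

The function $\tau_i$ is 1-Lipschitz and vanishes below $Q_i(\gamma_i)$, so $T_i\le(X_i-Q_i(\gamma_i))_+$. Therefore (3) yields

$$J_p(\mathbf f,C_1)\ge\sum_i\big[a_i+\pi_i((X_i-a_i)_+)-G_i(\gamma_i^*)\big].$$

Since $a_i\le Q_i(M)\le Q_i(\gamma_i^*)$ and $\sum_i\gamma_i^*=p$, the right-hand side bounds the objective of the strategy $(l_{a_i,Q_i(\gamma_i^*)})_{i\le n}$ under every $C$. It is thus at least $\overline V_p$. A robust optimal strategy exists as in Theorem 1. $\square$

**Proof of Proposition 1.** (i) Let $r_i=R_{f_i}\circ Q_i$. The union bound shows that the VaR of the retained total is at most $\inf_{0<t<p}\{r_1(t)+r_2(p-t)\}$ under every $C$. If $U_1+U_2=p+\eta$ on an event of probability $p+\eta$, this VaR is at least $\inf_{0<t<p+\eta}\{r_1(t)+r_2(p+\eta-t)\}$.

In the last expression, lower the larger argument by $\eta$. For small $\eta$, the sum rises by at most the modulus of continuity of $Q_1$ or $Q_2$ on $[p/4,(1+p)/2]$. This bound is uniform in $\mathbf f$, so letting $\eta\downarrow0$ proves (i).

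(ii) Use $C_0(M)$ with $M=4p/3$. For a feasible $\mathbf f$, define $A$, $Z_i$, $W$ and $v$ as in the proof of Lemma 2. Identity (4) needs no assumption on premiums, so $J_p(\mathbf f,C_0(M))=A+v+\Pi(\mathbf f)$.

Let $Y_i=(Z_i/v)\wedge1$ if $v>0$, and $Y_i=\mathbb 1_{\{Z_i>0\}}$ if $v=0$. Put $Y=\sum_iY_i$ and $\mu=\mathbb E_BY$. Given $B$, the $Y_i$ are independent with values in $[0,1]$. In convex order, each is dominated by a Bernoulli variable, and hence by a Poisson variable, with the same mean. This is the standard comparison used, for example, by Bentkus (2004). Since $W\le v$ implies $Y\le1$,

$$\tfrac14\le\mathbb P_B(Y\le1)\le\mathbb E_B(2-Y)_+\le(2+\mu)e^{-\mu}.$$

As $5e^{-3}<1/4$, we get $\mu<3$. Under any $C$, the retained total is at most $A+W$, and

$$\mathbb P(W>v)\le\mathbb P(Y\ge1)\le M\mu<4p.$$

Hence $\sup_CJ_{4p}(\mathbf f,C)\le J_p(\mathbf f,C_0(M))$, which proves the bound.

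Finally, take the risks of Theorem 2 with $q=1-1/e$. By Theorem 2(i) and (10), $\overline V_{p''}>\underline V_p$ for large $n$ whenever $p''<m=pe/(e-1)$. $\square$
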